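# THE SQUARED ERROR OF LOCALLY ADAPTIVE REGRESSION SPLINES ON REGULAR DESIGNS: EXACT CONSTANTS AND NORMAL LIMITS

Claude

*Autonomous unpublished manuscript*

The squared error of least squares estimates with a total variation penalty on the $(k-1)$th derivative is studied for every $k\ge1$. The design is assumed quasi-uniform, the errors independent and subgaussian with variances bounded away from zero, and the smoothing parameter nonrandom and of order $n^{1/(2k+1)}$. When the rescaled spacings, the variances and the rescaled smoothing parameter converge, the rate of Mammen and van de Geer is sharpened to an exact constant and a central limit theorem. This holds for every fixed regression function whose $(k-1)$th derivative has bounded variation, jumps included. Bounds for the error of the normal approximation are also given. The proofs rest on the exponential decay of the influence of distant data in a white noise version of the problem.

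*AMS subject classifications.* Primary 62G08; secondary 62G20, 60F05.

*Key words and phrases.* Penalized least squares, total variation, splines, trend filtering, average squared error, central limit theorem.

**1. Introduction.** This paper is concerned with the global error of the locally adaptive regression splines of Mammen and van de Geer (1997). These are variable knot splines defined by a total variation penalty. The order of their squared error is known. For regular designs we will find its leading constant, the size of its fluctuations and its limiting distribution.

The observations are

$$Y_i=m_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with nonrandom $x_i\in[0,1]$ and independent centered errors. Given an integer $k\ge1$ and $\lambda>0$, let $\hat m$ minimize

$$\sum_{i=1}^n\bigl(Y_i-m(x_i)\bigr)^2+\lambda\,\mathrm{TV}(m^{(k-1)}), \tag{1.2}$$

where TV is total variation on $[0,1]$. We put

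$$L_n=\sum_{i=1}^n\bigl(\hat m(x_i)-m_0(x_i)\bigr)^2=n\|\hat m-m_0\|_n^2,\qquad \gamma_n=n^{1/(2k+1)}.$$

Suppose that the errors are subgaussian, that $\mathrm{TV}(m_0^{(k-1)})$ is bounded and that $\lambda$ is of order $\gamma_n$. Then Theorem 10 of Mammen and van de Geer (1997) gives $L_n=O_P(\gamma_n)$, which is the minimax order. Our main result, Theorem 5, states that

$$\frac{EL_n}{\gamma_n}\to M,\qquad \frac{L_n-EL_n}{\sqrt{\gamma_n}}\to N(0,V)\quad\text{in distribution}, \tag{1.3}$$

and identifies the constants $M,V\in(0,\infty)$ in terms of a stationary process. We need no more smoothness of $m_0$ than they do, but our other assumptions are stronger. The function $m_0$ is fixed, $\lambda$ is nonrandom, $\lambda/\gamma_n$ converges, and the rescaled spacings and the error variances have positive continuous limits.

The rate was carried over to trend filtering by Tibshirani (2014); for $k\le2$ the two methods give the same fitted values. Faster rates for splines with few knots are due to Guntuboyina, Lieu, Chatterjee and Sen (2020) and Ortelli and van de Geer (2021). The fluctuations of $L_n$ can be bounded from above by concentration inequalities [see Chatterjee (2014) and van de Geer and Wainwright (2017)]. None of these results identifies a constant or a limit law. For $k=1$, pointwise bounds are given by Chatterjee (2026), and distribution theory is taken up in two recent preprints [arXiv:2612.47023 and arXiv:2612.50448], as far as we know for the fit at a point.

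Limit theorems for global errors are classical for kernel estimates [Bickel and Rosenblatt (1973), Hall (1984)] and for monotone estimates [Groeneboom, Hooghiemstra and Lopuhaä (1999), Durot (2007)]. The work closest to ours concerns the taut string around a Brownian path. Lifshits and Setterqvist (2015) proved a law of large numbers for its energy, and Schertzer (2018) derived a central limit theorem from a renewal structure. In our terms this is the white noise problem with $k=1$ and constant $m_0$. To our knowledge (1.3) is new for $k=1$ with general $m_0$, and for every $k\ge2$.

For $k\ge2$ we have no renewal structure at our disposal. In Section 2 we show instead that the white noise estimate forgets distant data at an exponential rate, whatever the regression function. The limit theorems are stated in Section 3, and Section 4 contains the proofs.

**2. Form of the estimate in white noise. Localization.** After the design interval is magnified by a factor of about $\gamma_n$, problem (1.2) is close to the following one (see Lemma 11).

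Let $I$ be an open interval whose finite endpoints are integers. We call $I_j=(j-1,j)$ a cell and $I_{j,r}=(j-1-r,j+r)$ a window. Let the nonrandom measurable functions $q,s$ and the number $\kappa$ take values in $[1/A,A]$. Let $g$ be a function whose $k$th distributional derivative $D^kg$ is a measure that is finite on bounded sets. Finally, let $W$ be a two-sided Brownian motion and $dB=s\,dW$. For bounded $I$ we minimize

$$\mathcal E(u)=\frac12\int_I qu^2-\int_I u\,dB+\kappa\,|D^k(g+u)|(I). \tag{2.1}$$

The second integral is defined pathwise, by partial integration. Here $g$ is the signal, $v=g+u$ is the estimate and $u$ is its error.

We write $\|\cdot\|$ for the norm of $L_2(dt)$ and $\|X\|_d=(E|X|^d)^{1/d}$ for random variables. Polynomials have degree less than $k$ unless stated otherwise. Positive constants $c,C$ depend only on $k$ and $A$; further dependence is shown by an index.

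A pair $(u,z)$ will be called a *solution* on an open interval if $z$ is continuous, $D^kv$ is a locally finite measure, and on that interval

$$(-1)^kD^kz=B'-qu, \tag{2.2}$$

$$|z|\le\kappa,\qquad z\,D^kv=\kappa\,|D^kv|. \tag{2.3}$$

Thus the positive part of $D^kv$ is carried by $\{z=\kappa\}$ and the negative part by $\{z=-\kappa\}$. This is the continuous form of Proposition 2 in Mammen and van de Geer (1997).

PROPOSITION 1. *Let $I=(\alpha,\beta)$ be bounded. For every continuous path $B$, the functional $\mathcal E$ has a unique minimizer $u$. The residual $dB-qu\,dt$ annihilates polynomials, and $(u,z)$ is a solution on $I$ with*

$$z(t)=\int_t^\beta\frac{(x-t)^{k-1}}{(k-1)!}\,\bigl(dB(x)-q(x)u(x)\,dx\bigr). \tag{2.4}$$

*If $g$ is replaced by $\tilde g$, then $u$ moves in $L_2$ by at most $A\|\tilde g-g-P\|$, for any polynomial $P$. If $dB$ is replaced by $dB+f\,dt$, it moves by at most $A\|f\|$.*

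The next proposition is our main tool. Its constants do not depend on $g$.

PROPOSITION 2. *Let $I_j\subset I$ and let $r\ge1$ be an integer. There is a random variable $\Delta_{j,r}$ with $\|\Delta_{j,r}\|_4\le Ce^{-cr}$ such that any two solutions $(u,z)$ and $(\tilde u,\tilde z)$ on $I_{j,r}\cap I$ satisfy*

$$\int_{I_j}(u-\tilde u)^2\le\Delta_{j,r}^2 .$$

*If $I_{j,r}$ contains an endpoint of $I$, both solutions are required to come from Proposition 1 on intervals with that endpoint.*

This allows us to solve the problem on the whole line. The resulting process plays the role that the "invelope" of Groeneboom, Jongbloed and Wellner (2001) plays in convex regression.

PROPOSITION 3. *Let $I=\mathbf R$, $q=s=\kappa=1$ and $g(t)=at^k/k!$. Almost surely there is a solution on $\mathbf R$. Its first component $U_a$ is unique and stationary. The functions*

$$\Psi(a)=E\int_0^1U_a^2,\qquad \Upsilon(a)=\lim_{R\to\infty}\frac1R\operatorname{Var}\int_0^RU_a^2$$

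*are well defined, continuous, strictly positive and at most $C(1+|a|)$.*

Other constant coefficients reduce to this case. For $q=p$, $s=\sigma\sqrt p$ and $D^kg=a_0\,dt$, put

$$h=\Bigl(\frac{\kappa}{\sigma\sqrt p}\Bigr)^{2/(2k-1)},\qquad a=\frac{a_0\sqrt p\;h^{k+1/2}}{\sigma}. \tag{2.5}$$

Substitution in (2.2) and (2.3) shows that $u$ is distributed as $\sigma(ph)^{-1/2}U_a(\cdot/h)$. Hence, per unit length, $\int qu^2$ has mean $\sigma^2\Psi(a)/h$ and asymptotic variance $\sigma^4\Upsilon(a)/h$.

**3. Global asymptotics. Constants and normal limits.** We return to the model (1.1). The design and the error distributions may depend on $n$. We assume the following, for some constant $A$.

(A1) The errors are independent and centered, $E\exp(\varepsilon_i^2/A)\le A$ and $\sigma_i^2=\operatorname{Var}\varepsilon_i\ge1/A$.

(A2) With $x_0=0$ and $x_n=1$, we have $1/A\le n(x_i-x_{i-1})\le A$ for all $i$.

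(A3) $\mathrm{TV}(m_0^{(k-1)})\le A$, and $\lambda$ is nonrandom with $1/A\le\lambda/\gamma_n\le A$.

In the first theorem $m_0$ may also depend on $n$. Let $\omega_n$ be the largest variation of $m_0^{(k-1)}$ on an interval of length $1/\gamma_n$, and let $\Phi$ be the standard normal distribution function.

THEOREM 4. *Assume* (A1)–(A3). *For $n\ge n_0(k,A)$, both $EL_n$ and $\operatorname{Var}L_n$ lie between $c\gamma_n$ and $C\gamma_n$, and*

$$\sup_t\left|P\left(\frac{L_n-EL_n}{\sqrt{\operatorname{Var}L_n}}\le t\right)-\Phi(t)\right|\le C(\log n)^2\bigl(\gamma_n^{-1}+\omega_n\bigr)^{1/2}.$$

The last bound does not tend to zero if $m_0^{(k-1)}$ has a jump. Our main theorem shows that a fixed $m_0$ gives a normal limit all the same. We write $m_0^{(k)}$ for the density of the absolutely continuous part of $D^km_0$.

THEOREM 5. *Assume* (A1)–(A3), *with $m_0$ not depending on $n$ and $\lambda/\gamma_n\to2\kappa_0$. Suppose that, for positive continuous functions $p$ and $\sigma$ on $[0,1]$,*

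$$\max_i|n(x_i-x_{i-1})p(x_i)-1|\to0,\qquad \max_i|\sigma_i-\sigma(x_i)|\to0.$$

*Define $h(x)$ and $a(x)$ by* (2.5), *with $p(x)$, $\sigma(x)$, $\kappa=\kappa_0$ and $a_0=m_0^{(k)}(x)$. Then*

$$M=\int_0^1\frac{\sigma^2(x)}{h(x)}\Psi(a(x))\,dx,\qquad V=\int_0^1\frac{\sigma^4(x)}{h(x)}\Upsilon(a(x))\,dx$$

*are finite and positive, and*

$$\frac{EL_n}{\gamma_n}\to M,\qquad\frac{\operatorname{Var}L_n}{\gamma_n}\to V,\qquad\frac{L_n-EL_n}{\sqrt{\gamma_n}}\to N(0,V)\ \text{ in distribution}.$$

*In particular, $n^{2k/(2k+1)}\|\hat m-m_0\|_n^2\to M$ in probability. This last statement also holds for random $\lambda$ with $\lambda/\gamma_n\to2\kappa_0$ in probability.*

The singular part of $D^km_0$ enters neither $M$ nor $V$. This is a precise form of local adaptivity: adding jumps to $m_0^{(k-1)}$ changes neither the leading term of the risk nor the limit law of the centered error. By the delta method, $\sqrt{L_n}-\sqrt{EL_n}$ tends to $N(0,V/(4M))$. So the scale $n^{-1/2}$, which Gaussian concentration gives as an upper bound for the fluctuations of $\|\hat m-m_0\|_n$, is attained.

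For smoother functions the centering can be made explicit.

THEOREM 6. *Assume* (A1) *with $\sigma_i\equiv\sigma$, and let $x_i=i/n$ and $\lambda=2\kappa_0\gamma_n$, where $\sigma,\kappa_0>0$ and $m_0$ are fixed. Suppose that $m_0^{(k-1)}$ is absolutely continuous and that $m_0^{(k)}$ has bounded variation. Then $EL_n=M\gamma_n+O((\log n)^{k+2})$ and*

$$\sup_t\left|P\left(\frac{L_n-M\gamma_n}{\sqrt{V\gamma_n}}\le t\right)-\Phi(t)\right|=O\bigl((\log n)^{k+2}\,n^{-1/(4k+2)}\bigr).$$

For computation, Mammen and van de Geer (1997) restrict the knots to a finite set $T$. For $k\ge2$, Theorems 4–6 also hold for the minimizer of (1.2) among splines of order $k$ with knots in $T$, provided every point of $[0,1]$ is within $A/n$ of $T$. Under (A2) this covers their choice of $T$. For $k=1$ their restriction does not change the fitted values.

**4. Proofs.** Several of the devices below are borrowed. The energy estimates are Caccioppoli inequalities, and their iteration is the hole-filling method of Widman (1971). Strong approximation followed by localization is the route taken for monotone estimates in the papers cited above. Bounding a variance from below through independent local perturbations is familiar from geometric probability [see Avram and Bertsimas (1993)].

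We use three published results.

(R1) [Sakhanenko (1984).] Let $\xi_i$ be independent and centered, with $\theta E|\xi_i|^3e^{\theta|\xi_i|}\le E\xi_i^2$ for some $\theta>0$. They can be constructed together with independent $G_i\sim N(0,E\xi_i^2)$ so that, for a universal $c_0>0$,

$$E\exp\Bigl(c_0\theta\max_l\Bigl|\sum_{i\le l}(\xi_i-G_i)\Bigr|\Bigr)\le1+\theta\Bigl(\sum_i E\xi_i^2\Bigr)^{1/2}.$$

(R2) [Chen and Shao (2004), Theorem 2.6.] If the $\xi_j$ are centered and $r$-dependent and their sum has variance 1, then its distribution function differs from $\Phi$ by at most $75(10r+1)^2\sum_j E|\xi_j|^3$.

(R3) [Gaussian concentration; see Bogachev (1998), Section 4.5.] If a measurable functional $F$ of a Gaussian process is 1-Lipschitz along Cameron–Martin directions, then $\|F-EF\|_6$ is bounded by a universal constant.

We begin with two auxiliary lemmas.

LEMMA 7. *Assume only $|s|\le A$, and let $0<\delta\le1$. For every continuous path $B$ there are functions $w$ and $Z$, with $|Z|\le\delta$, that have the following properties on each bounded interval $(\alpha,\beta)\subset I$ with integer endpoints. The residual $dB-w\,dt$ annihilates polynomials, $Z$ is given by* (2.4) *with $w$ in place of $qu$, and*

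$$\int f\,dB=\int fw+\int Z\,dD^kf \tag{4.1}$$

*whenever $D^kf$ is a finite measure. The variables $\int_{I_j}w^2$ are independent, with $d$th moments at most $C_{d,\delta}$.*

PROOF. Cut a cell into $\ell$ equal pieces. On each piece let $w$ be the polynomial for which $dB-w\,dt$ annihilates polynomials there. Define $Z$ by (2.4), integrating up to the right end of the piece; further pieces would contribute nothing.

Let $o$ be the largest oscillation of $B$ on a piece. Expansion in Legendre polynomials and partial integration give $|w|\le C\ell o$ and $|Z|\le Co$. Take the least $\ell$ with $Co\le\delta$. Then $\ell\le1+(CH/\delta)^4$, where $H$ is the Hölder constant of order $1/4$ of $B$ on the cell. All moments of $H$ are bounded, by Kolmogorov's criterion. Taylor's formula for $f$ gives (4.1). □

By a *cutoff* we mean a function $\zeta\in C_c^\infty(\mathbf R)$ with $0\le\zeta\le1$ whose first $k$ derivatives are bounded by a constant depending only on $k$. We always put $\eta=\zeta^{2k}$ and $S=\operatorname{supp}\zeta$.

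LEMMA 8. *If $y$ is locally in the Sobolev space $H^k$, then $D^k(\eta y)=\eta y^{(k)}+\zeta^k\rho$, where for every $\epsilon>0$*

$$\|\rho\|\le\epsilon\|\zeta^ky^{(k)}\|+C_\epsilon\|y1_S\|.$$

PROOF. Put $a_i=\|\zeta^iy^{(i)}1_S\|$. Since $|\eta^{(k-i)}|\le C\zeta^{k+i}$, Leibniz' rule gives $\|\rho\|\le C\sum_{i<k}a_i$. For $0<i<k$, partial integration gives $a_i^2\le a_{i-1}(a_{i+1}+Ca_i)$. Hence $a_i\le\epsilon a_{i+1}+C_\epsilon a_{i-1}$ for every $\epsilon$. Induction on $i$ yields $a_i\le\epsilon a_{i+1}+C_\epsilon a_0$, and therefore $a_i\le\epsilon a_k+C_\epsilon a_0$, for every $\epsilon$. □

*Proof of Proposition 1.* By (4.1) with $\delta<\kappa$, both $\|u\|$ and $|D^ku|(I)$ are bounded along a minimizing sequence. So a subsequence converges in $L_2$. Along it $\int u\,dB$ converges, because $\delta$ in (4.1) is arbitrary. The penalty is lower semicontinuous, so a minimizer exists. It is unique by strict convexity, and it satisfies

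$$\int f\,(dB-qu\,dt)\le\kappa\bigl(|D^k(v+f)|(I)-|D^kv|(I)\bigr) \tag{4.2}$$

for all $f$ with $D^kf$ finite.

Polynomials $f$ give the first assertion. The choices $f=\pm(\cdot-t)_+^{k-1}/(k-1)!$ give $|z|\le\kappa$. The choice $f=-v$ gives $\int z\,dD^kv\ge\kappa|D^kv|(I)$. This proves (2.3), and (2.2) follows from (2.4).

Now change the data to $\tilde g$ and $dB+f\,dt$. Adding the inequalities (4.2) for the two problems, we get

$$\int q(\tilde v-v)(\tilde u-u)\le\int f(\tilde v-v).$$

Both Lipschitz bounds follow, since $u$ depends on $g$ only through $D^kg$. □

*Proof of Proposition 2.* Put $y=z-\tilde z$. Then $|y|\le2\kappa$ and $(-1)^ky^{(k)}=-q(u-\tilde u)$. By (2.3), the measure $y\,D^k(u-\tilde u)$ is nonnegative. At an endpoint of $I$ inside the window, $y,\dots,y^{(k-1)}$ vanish by Proposition 1, and we continue $y$ by zero. Partial integration gives

$$\int_I q^{-1}y^{(k)}D^k(\eta y)\le0 \tag{4.3}$$

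for every cutoff supported in $I_{j,r}$. Take $\zeta=1$ on $I_{j,r-1}$. Then (4.3) and Lemma 8 imply

$$\int_{I_{j,r-1}}(y^{(k)})^2\le Cr. \tag{4.4}$$

Next we show that the noise forces $y$ to have zeros. Consider a cell in $I_{j,r}\cap I$. Let $\chi\ge0$ be the translate to this cell of a fixed nonzero function in $C_c^\infty(0,1)$. Let $\pi$ be the monic orthogonal polynomial of degree $k$ for the weight $\chi q$, and put $\psi=\chi\pi$. The $k$ zeros of $\pi$ are simple and lie in the cell. Therefore $\kappa\int|\psi^{(k)}|\le C_1$, where $C_1$ depends only on $k$ and $A$. Also $\|\psi\|\ge c$, because $\pi$ is monic.

Suppose that $D^kf\ge0$ on the cell, and let $P$ interpolate $f$ at the zeros of $\pi$. The $k$th divided differences of $f$ are nonnegative, so $(f-P)\pi\ge0$. By orthogonality, $\int\psi qf\ge0$. Furthermore, (2.2) gives

$$\xi:=\int\psi\,(qg\,dt+dB)=\int\psi qv+\int z\psi^{(k)}=\int\psi q\tilde v+\int\tilde z\psi^{(k)}.$$

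If $y>0$ on the whole cell, then $z>-\kappa$ and $\tilde z<\kappa$ there. Hence $D^kv\ge0$ and $D^k\tilde v\le0$, and the last display yields $-C_1\le\xi\le C_1$. The same holds if $y<0$ on the whole cell.

Call the cell *good* if $|\xi|>C_1$, and call cells outside $I$ good as well. Then $y$ has a zero in every good cell. The variable $\xi$ is Gaussian with variance at least $c$. So, whatever its mean, each cell is good with probability at least $c$, independently of the others.

For $0\le l\le l_*=\lfloor(r-1)/k\rfloor$, let $E_l$ be the integral of $(y^{(k)})^2$ over $I_{j,lk}$. Suppose that $l<l_*$ and that all $2k$ cells of $I_{j,(l+1)k}\setminus I_{j,lk}$ are good. Then $y$ has $k$ distinct zeros in each of the two components of this set. By Rolle's theorem, each of $y,\dots,y^{(k-1)}$ has a zero in each component. These functions are therefore bounded there by $C(E_{l+1}-E_l)^{1/2}$.

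Apply (4.3) with a cutoff that equals 1 on $I_{j,lk}$ and is supported in $I_{j,(l+1)k}$. We get $E_l\le C(E_{l+1}-E_l)$, that is, $E_l\le\vartheta E_{l+1}$ with $\vartheta=C/(1+C)<1$.

Let $\Gamma$ be the number of such $l$. Since $E_l$ is nondecreasing, (4.4) gives

$$\int_{I_j}(u-\tilde u)^2\le A^2E_0\le Cr\vartheta^\Gamma=:\Delta_{j,r}^2.$$

Here $\Gamma$ is a sum of $l_*$ independent indicators with means at least $c$. Hence $E\vartheta^{2\Gamma}\le(1-c(1-\vartheta^2))^{l_*}$, which proves the claim. □

LEMMA 9. *Let $I$ be bounded, let $(u,z)$ be as in Proposition 1, and let $w,Z$ be as in Lemma 7. Let $\varphi\in C_c^\infty(I)$ satisfy $|\varphi|+\delta\le\kappa$, and put $y=z-Z-\varphi$. For every cutoff, with constants not depending on $\delta$ or $\varphi$,*

$$c\int_I\eta u^2+\int_I\eta\,(\kappa-\delta-|\varphi|)\,d|D^kv|\le\int_I\eta y\,dD^kg+C\int_{I\cap S}\bigl(1+w^2+(\varphi^{(k)})^2\bigr).$$

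PROOF. Continued by zero, $y$ belongs to $H^k(\mathbf R)$. We have $|y|\le2\kappa$, and on $I$ we have $(-1)^ky^{(k)}=\tilde w-qu$ with $\tilde w=w-(-1)^k\varphi^{(k)}$. By Lemma 8,

$$\int_I\eta y\,dD^ku=(-1)^k\int_IuD^k(\eta y)=\int_I\eta u(\tilde w-qu)+(-1)^k\int_I\zeta^ku\rho .$$

For small $\epsilon$ in Lemma 8, Young's inequality bounds the right side by

$$-c\int_I\eta u^2+C\int_{I\cap S}(1+\tilde w^2).$$

It remains to note that $D^ku=D^kv-D^kg$, and that $y\,D^kv\ge(\kappa-\delta-|\varphi|)|D^kv|$ by (2.3). □

For the minimizer $u$ on a bounded interval $I$, and for $I_j\subset I$, we write

$$X_j=\int_{I_j}qu^2,\qquad L=\sum_jX_j,\qquad b_j=1+|D^kg|(I_{j,1}\cap I).$$

For $r\ge1$, let $X_{j,r}$ be defined like $X_j$ from the minimizer on $I_{j,r}\cap I$. For fixed $r$ these variables are $2r$-dependent.

LEMMA 10. (i) *$EX_j\ge c$, and $\|X_j\|_d+\|X_{j,r}\|_d\le C_db_j$ for all $d\ge1$.*

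(ii) *For every nonrandom index set $G$,*

$$\Bigl\|\sum_{j\in G}(X_j-EX_j)\Bigr\|_3^2\le C\Bigl(1+\sum_{j\in G}EX_j\Bigr).$$

*In particular, $\|X_{j,r}-EX_{j,r}\|_3^2\le Cb_j$.*

(iii) *$\|X_j-X_{j,r}\|_2\le Ce^{-cr}b_j^{1/2}$ and $|\operatorname{Cov}(X_j,X_l)|\le Ce^{-c|j-l|}(b_jb_l)^{1/2}$.*

(iv) *If $I=(0,N)$ and $\sum_jb_j\le KN$, then $\operatorname{Var}L\ge c_KN$.*

PROOF OF (i). For the upper bounds use Lemma 9 with $\varphi=0$, $\delta=1/(2A)$ and a cutoff that equals 1 on $I_j$ and is supported in $I_{j,1}$. For the lower bound let $\phi_j\in C_c^\infty(I_j)$ be translates of one function of norm 1. By (2.2), $\int\phi_jqu=\int\phi_j\,dB-\int z\phi_j^{(k)}$. The Cauchy–Schwarz inequality gives

$$X_j\ge A^{-1}\Bigl(\Bigl|\int\phi_j\,dB\Bigr|-C\Bigr)_+^2, \tag{4.5}$$

and the right side has mean at least $c$.

PROOF OF (ii). By Proposition 1, $F=(\sum_GX_j)^{1/2}$ is $C$-Lipschitz along the Cameron–Martin directions of $B$. By (R3),

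$$\|F^2-(EF)^2\|_3\le\|F-EF\|_6\,\|F+EF\|_6\le C(1+EF).$$

This gives the first claim. The second follows by applying it on the window and using (i).

PROOF OF (iii). Proposition 2 gives $|X_j-X_{j,r}|\le C\Delta_{j,r}(X_j^{1/2}+X_{j,r}^{1/2})$, and the first bound follows from (i). If $|j-l|\ge3$, then $X_{j,r}$ and $X_{l,r}$ are independent for $r=\lfloor(|j-l|-1)/2\rfloor$. The covariance bound then follows from the first bound and (ii). For $|j-l|\le2$, (ii) suffices.

PROOF OF (iv). Let a superscript $(j)$ mean that $dW$ is replaced by $dW+\tau\phi_j\,dt$, where $\tau>0$. By (4.5) and Jensen's inequality, $EX_j^{(j)}\ge A^{-1}(\tau/A-C)_+^2$.

For $|l-j|\ge2$ and $r=|l-j|-1$, the noise on $I_{l,r}$ is unchanged. So Proposition 2 gives $X_l^{(j)}-X_l\ge-C\Delta_{l,r}X_l^{1/2}$, whatever the value of $\tau$. For $|l-j|=1$ we use $X_l^{(j)}\ge0$. Altogether,

$$EL^{(j)}-EL\ge A^{-1}(\tau/A-C)_+^2-C\sum_le^{-c|l-j|}b_l .$$

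The average over $j$ of the last term is at most $CK$. Hence, for some $\tau$ depending only on $k$, $A$ and $K$, the left side is at least 1 for at least $N/2$ values of $j$.

By the Cameron–Martin formula, $EL^{(j)}-EL=\operatorname{Cov}(L,R_j)$, where $R_j=\exp(\tau\int\phi_j\,dW-\tau^2/2)$. The $R_j$ are independent with variance $e^{\tau^2}-1$. Bessel's inequality now gives $\operatorname{Var}L\ge N/(2e^{\tau^2})$. □

*Proof of Proposition 3.* For integers $R$, let $(u_R,z_R)$ be the solution on $(-R,R)$ from Proposition 1. Almost surely $\Delta_{j,r}\to0$ as $r\to\infty$, for every $j$. So $u_R$ converges locally in $L_2$ to a limit $U_a$, and any solution on $\mathbf R$ has this first component.

The functions $z_R-Z$ are bounded, and their $k$th derivatives $\pm(w-u_R)$ are locally bounded in $L_2$. Hence a subsequence of $z_R$ converges locally uniformly to some $z$ with $|z|\le1$, and (2.2) holds in the limit. By Lemma 9 the measures $D^kv_R$ have locally bounded mass, so they converge vaguely to $D^kv$, where $v=g+U_a$. For continuous $f\ge0$ with compact support,

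$$\int f\,d|D^kv|\le\liminf\int fz_R\,dD^kv_R=\int fz\,dD^kv .$$

This proves (2.3). Stationarity follows from uniqueness, since $D^kg$ is invariant under translation.

By Fatou's lemma and Proposition 2, the variables $X_j^\infty=\int_{I_j}U_a^2$ satisfy the upper bounds in Lemma 10(i) and (iii), with constants that are locally bounded in $a$. Therefore $\Upsilon(a)=\sum_l\operatorname{Cov}(X_0^\infty,X_l^\infty)$. By Proposition 1, $X_{j,r}$ is continuous in $a$ in mean square. It follows that $\Psi$ and $\Upsilon$ are continuous.

Finally, let $L$ belong to the problem on $(0,N)$. Proposition 2 shows that $\|X_j-X_j^\infty\|_2$ decays exponentially in the distance from $I_j$ to $\{0,N\}$. Thus $\|L-\int_0^NU_a^2\|_2\le C_a$. Consequently $EL/N\to\Psi(a)$ and $\operatorname{Var}L/N\to\Upsilon(a)$, and the stated bounds follow from Lemma 10(i), (ii) and (iv). □

We now connect the regression model with (2.1). Put $N=\lfloor\gamma_n\rfloor$, $I=(0,N)$, $t_i=Nx_i$ and

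$$g(t)=N^km_0(t/N),\qquad \hat v(t)=N^k\hat m(t/N),\qquad\hat u=\hat v-g,\qquad\kappa=\lambda/(2N).$$

On $(t_{i-1},t_i]$ let $q=N^{-2k}/(t_i-t_{i-1})$ and $s=\sigma_i\sqrt q$, and let $B(0)=0$. Under (A1)–(A3) these coefficients are as in Section 2, with a larger $A$, and $\sum_jb_j\le CN$. From now on $u$, $X_j$ and $L$ refer to them.

LEMMA 11. *Assume* (A1)–(A3). *The errors and $W$ can be constructed so that, for $n\ge n_0(k,A)$,*

$$P(|L_n-L|>C\log n)\le Cn^{-4},\qquad\|L_n-L\|_2\le C\log n .$$

*For $k\ge2$ this also holds when the knots are restricted to a set $T$ as in Section 3.*

PROOF. For functions on $[0,N]$ write $J(f)=\mathrm{TV}(f^{(k-1)})$, $\|f\|_*=\sup|f|+\mathrm{TV}(f)$ and

$$[f,\tilde f]=N^{-2k}\sum_if(t_i)\tilde f(t_i),\qquad B_n(f)=N^{-k}\sum_i\varepsilon_if(t_i).$$

Then $L_n=[\hat u,\hat u]$, and $\hat u$ minimizes $\frac12[f,f]-B_n(f)+\kappa J(g+f)$. We take a version of $v$ with $J(v)=|D^kv|(I)$.

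By (A1), result (R1) applies with $\theta=c$. Using independent Brownian bridges, construct $W$ so that $B(t_i)-B(t_{i-1})=N^{-k}G_i$. Take $w$ from Lemma 7 with $\delta=\min(\kappa/4,1)$, and put $\delta_n=CN^{-k}\log n$. Outside an event of probability $Cn^{-4}$ we have $\|w\|^2\le CN$, $\sup_I|B|\le N$ and

$$\Bigl|B(t)-N^{-k}\sum_{l\le i}\varepsilon_l\Bigr|\le\delta_n\qquad\text{for }0\le i\le n,\quad t_{i-1}\le t\le t_{i+1},$$

where $t_{-1}=0$ and $t_{n+1}=N$. The first bound follows from Rosenthal's inequality with a high moment. The others follow from (R1) and Gaussian tail bounds. Until the last paragraph of the proof we assume that all three hold.

Summation by parts, and the fact that $q$ has integral $N^{-2k}$ between neighboring design points, give

$$\Bigl|B_n(f)-\int f\,dB\Bigr|\le\delta_n\|f\|_*,\qquad\Bigl|[f,\tilde f]-\int qf\tilde f\Bigr|\le N^{-2k}\|f\|_*\|\tilde f\|_*. \tag{4.6}$$

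Comparing $f$ on each cell with a Taylor polynomial, we obtain

$$\|f\|_*\le C\int|f|+CJ(f)\le C\sqrt N\|f\|+CJ(f).$$

By (4.6), $\|f\|\le C[f,f]^{1/2}+CN^{-k}\|f\|_*$. For large $n$ these bounds and (4.1) imply

$$\|f\|_*\le C\sqrt N[f,f]^{1/2}+CJ(f),\qquad|B_n(f)|\le C\sqrt N[f,f]^{1/2}+\tfrac12\kappa J(f).$$

Compare the value of each criterion at its minimizer with its value at zero, and use $J(g)\le CN$. This gives

$$[\hat u,\hat u]+J(\hat u)+\|\hat u\|_*\le CN,\qquad\|u\|^2+J(u)+\|u\|_*\le CN. \tag{4.7}$$

*Case $k\ge2$.* Put $e=\hat u-u$. Inequality (4.2) and its discrete counterpart give

$$B_n(e)-[\hat u,e]\ge\kappa\bigl(J(\hat v)-J(v)\bigr)\ge\int e\,dB-\int que. \tag{4.8}$$

By (4.6) and (4.7), it follows that

$$\int qe^2\le C\delta_nN+CN^{2-2k}\le CN^{-1}\log n.$$

Hence $|L_n-L|\le CN^{2-2k}+C\|e\|(\|e\|+\|u\|)\le C\log n$.

Suppose now that the knots are restricted. For $f$ with $J(f)\le CN$, define $f^T$ by moving the mass of $D^kf$ in Taylor's formula at 0 to the nearest point of $NT$. Then $J(f^T)\le J(f)$, and mass moves by at most $CN^{-2k}$. The function $(t-\tau)_+^{k-1}-(t-\tau')_+^{k-1}$ is monotone in $t$ and bounded by $CN^{k-2}|\tau-\tau'|$ on $I$. So $\|f^T-f\|_*\le CN^{-k-1}$.

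Use $g^T$ and $v^T$ as the competitors in the discrete problem. Since $|B_n(f)|+|[\hat u,f]|\le CN\|f\|_*$, the additional terms are $O(N^{-k})$. Thus (4.7) and the bound for $e$ remain valid.

*Case $k=1$.* Let $\bar g$ equal $g(t_i)$ on $(t_{i-1},t_i]$, and choose $\hat v$ constant on these intervals. Let $\bar B$ interpolate the points $(t_i,N^{-1}\sum_{l\le i}\varepsilon_l)$ linearly. Averaging a function over these intervals does not increase (2.1) for the data $(\bar g,\bar B)$. Hence $\bar u=\hat v-\bar g$ is the minimizer for these data. Moreover, $L_n=\int q\bar u^2$ and $\|\bar u\|_*\le CN$.

Let $\bar z$ be the corresponding function (2.4), and put $H(t)=\int_0^tq(\hat v-v)$. Then

$$\bar z(t)-z(t)-H(t)=\int_0^tq(g-\bar g)+B(t)-\bar B(t).$$

Both $|\int_0^tq(g-\bar g)|$ and the absolute value of the whole right side are at most $\delta'=CN^{-1}\log n$. In particular, $|H|\le\delta'$ at $0$ and $N$.

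On a maximal interval where $H>\delta'$ we have $\bar z>z$. By (2.3), $\hat v-v$ is nondecreasing there. So $H$ first decreases and then increases, and it cannot exceed its boundary value $\delta'$. Thus no such interval exists, and by symmetry $|H|\le\delta'$. The primitive of $q(\bar u-u)$ is therefore bounded by $2\delta'$. Partial integration gives

$$|L_n-L|=\Bigl|\int q(\bar u-u)(\bar u+u)\Bigr|\le2\delta'\|\bar u+u\|_*\le C\log n.$$

It remains to treat the exceptional event. Comparing $\hat m$ in (1.2) with $m_0$, or with its approximation with knots in $T$, gives $L_n\le C\sum\varepsilon_i^2+CN$. Together with Lemma 10(i), this shows $\|L_n\|_4+\|L\|_4\le Cn$. By Hölder's inequality the exceptional event contributes at most $C$ to $\|L_n-L\|_2$. □

PROOF OF THEOREM 4. By Lemma 10, $EL$ and $\operatorname{Var}L$ lie between $cN$ and $CN$. By Lemma 11, the mean and the standard deviation of $L_n$ differ from those of $L$ by at most $C\log n$. This proves the first claim.

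Take $r=\lceil C\log n\rceil$ so large that $L_{(r)}=\sum_jX_{j,r}$ satisfies $\|L-L_{(r)}\|_2\le1/n$. We have $\max_jb_j\le1+CN\omega_n$. By (R2) and Lemma 10(ii), the distribution function of the standardized $L_{(r)}$ differs from $\Phi$ by at most

$$Cr^2N^{-3/2}\sum_jb_j^{3/2}\le Cr^2(N^{-1}+\omega_n)^{1/2}.$$

The variables $L_n$ and $L_{(r)}$ differ by at most $C\log n$ outside an event of probability $Cn^{-2}$. Their means and standard deviations also differ by at most $C\log n$. Passing to $L_n$ therefore adds at most $CN^{-1/2}\log n$ to the bound. □

PROOF OF THEOREM 5. By Lemma 11 we may replace $L_n$ by $L$ and $\gamma_n$ by $N$. Proposition 3 and the integrability of $m_0^{(k)}$ show that $0<M,V<\infty$.

*Step 1: local limits.* By Lebesgue's differentiation theorem, almost every $x\in(0,1)$ satisfies

$$\bigl|D^km_0-m_0^{(k)}(x)\,dt\bigr|\bigl([x-\epsilon,x+\epsilon]\bigr)=o(\epsilon).$$

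Fix such an $x$ and put $j=\lceil Nx\rceil$. Let $X_l^x$ be the cell losses of the stationary solution, driven by the same $W$, with coefficients $p(x)$, $\sigma(x)\sqrt{p(x)}$, $\kappa_0$ and $D^kg=m_0^{(k)}(x)\,dt$. We claim that for every fixed $l$,

$$\|X_{j+l}-X^x_{j+l}\|_2\to0. \tag{4.9}$$

Note that $b_{j+l}\to b(x):=1+3|m_0^{(k)}(x)|$. By Lemma 10(iii) it suffices to compare the minimizers $u_1,u_2$ of the two functionals $\mathcal E_1,\mathcal E_2$ on a window $I_{j+l,r}$ with $r$ fixed.

On this window the two sets of coefficients differ by at most some $d_n>0$, with $d_n\to0$. Here the distance is uniform for $q,s,\kappa$ and in total variation for $D^kg$. Apply Lemma 7 to the integrand $(s_1-s_2)/d_n$, and call the resulting function $w_n$. Then

$$|\mathcal E_1(f)-\mathcal E_2(f)|\le C_{x,r}\,d_n\bigl(1+\|w_n\|^2+\|f\|^2+|D^kf|(I_{j+l,r})\bigr).$$

Strong convexity gives

$$c\|u_1-u_2\|^2\le(\mathcal E_1-\mathcal E_2)(u_2)-(\mathcal E_1-\mathcal E_2)(u_1).$$

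By Lemma 9, with $\varphi=0$ and $\zeta=1$ on the window, the right side has expectation $O(d_n)$. Together with the moment bounds of Lemma 10(i), this proves (4.9).

*Step 2: uniform integrability.* This step removes the singular part of $D^km_0$. Fix a small $\delta>0$. Choose $\phi\in C_c^\infty(0,1)$ with $|\phi|\le1$ and

$$\int\phi\,dD^km_0\ge|D^km_0|((0,1))-\delta.$$

It plays a role like that of the interpolating vectors of Ortelli and van de Geer (2021). Apply Lemma 9 with $\varphi(t)=(\kappa-\delta)\phi(t/N)$. We have

$$y\,D^kg\le\nu:=(\kappa+\delta)|D^kg|-\varphi\,D^kg,$$

and $\nu$ is a nonnegative measure on $I$ of mass at most $C\delta N$. It follows that

$$EX_j\le C_{\delta,\phi}+C\nu(I_{j,1}\cap I),\qquad\sum_j\nu(I_{j,1}\cap I)\le C\delta N. \tag{4.10}$$

Since $\delta$ is arbitrary, the functions $x\mapsto EX_{\lceil Nx\rceil}$ are uniformly integrable on $(0,1)$. By (4.9) and (2.5), they converge almost everywhere to $\sigma^2\Psi(a)/h$. Their integrals equal $EL/N$, so $EL/N\to M$.

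*Step 3: the normal limit.* Let $K$ be such that $\{x:b(x)=K\}$ is a null set, and put $L^K=\sum_{j:b_j\le K}X_j$. Write $N^{-1}\operatorname{Var}L^K$ as the integral over $x$ of a sum over lags $l$ of covariances. By (4.9), Lemma 10(iii) and dominated convergence,

$$N^{-1}\operatorname{Var}L^K\to V_K:=\int_{\{b(x)<K\}}\frac{\sigma^4}{h}\,\Upsilon(a)\,dx .$$

For large $K$ we have $V_K>0$. Replace $X_j$ by $X_{j,r}$, with $r$ as in the proof of Theorem 4. The bound in (R2) is then $O(r^2N^{-1/2})$. Hence $N^{-1/2}(L^K-EL^K)$ tends to $N(0,V_K)$.

At most $CN/K$ indices have $b_j>K$. So Lemma 10(ii) and (4.10) give

$$\limsup_{n\to\infty}N^{-1}\operatorname{Var}(L-L^K)\le C_{\delta,\phi}/K+C\delta .$$

Let $K\to\infty$ and then $\delta\to0$. Since $V_K\to V$, this proves the convergence of the variance and the central limit theorem.

*Step 4: random smoothing parameters.* Let $\tilde m$ be the estimate for a random $\tilde\lambda$ with $\tilde\lambda-\lambda=o_P(\gamma_n)$. Adding the two optimality inequalities gives

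$$2n\|\tilde m-\hat m\|_n^2\le|\tilde\lambda-\lambda|\,\bigl|\mathrm{TV}(\tilde m^{(k-1)})-\mathrm{TV}(\hat m^{(k-1)})\bigr|.$$

The variation of the estimate is nonincreasing in the smoothing parameter, and it is $O_P(1)$ at $\lambda/2$ by (4.7). So the right side is $o_P(\gamma_n)$, and the last assertion follows from the triangle inequality. □

PROOF OF THEOREM 6. Here the constants may also depend on $m_0$, $\sigma$ and $\kappa_0$. The $b_j$ are bounded and $\omega_n=O(1/N)$. With $\theta_n=\gamma_n/N$, the coefficients are the constants $q=\theta_n^{2k+1}$, $s=\sigma\sqrt q$ and $\kappa=\kappa_0\theta_n$.

Let $X_l^x$ now denote the stationary cell losses for these constants and $D^kg=m_0^{(k)}(x)\,dt$. Formula (2.5) gives the values $h/\theta_n$ and $a(x)$. Consequently

$$N\int_0^1EX_0^x\,dx=M\gamma_n,\qquad N\int_0^1\sum_l\operatorname{Cov}(X_0^x,X_l^x)\,dx=V\gamma_n .$$

Take $r=\lceil C\log n\rceil$ with $C$ large. Let $o_j$ be the oscillation of $m_0^{(k)}(\cdot/N)$ on $I_{j,3r}\cap I$. Then $\sum_jo_j\le Cr$.

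Suppose that $j=\lceil Nx\rceil$, $I_{j,3r}\subset I$ and $|l|\le2r$. On $I_{j+l,r}$ the two signals differ, up to a polynomial, by at most $Cr^ko_j$. By Proposition 1 and Lemma 10,

$$\|X_{j+l}-X_{j+l}^x\|_2\le Cr^{k+1/2}o_j+Cn^{-2}.$$

For each $j$, the covariances at lags beyond $2r$ sum to $O(n^{-2})$. Each of the at most $6r$ remaining indices $j$ contributes $O(1)$ to the mean and to the sum of covariances. Integration over $x$ yields

$$EL=M\gamma_n+O(r^{k+3/2}),\qquad\operatorname{Var}L=V\gamma_n+O(r^{k+5/2}).$$

By Lemma 11, $EL_n=M\gamma_n+O(r^{k+3/2})$ and $(\operatorname{Var}L_n)^{1/2}=(V\gamma_n)^{1/2}+O(r)$. Inserting these expansions in Theorem 4 completes the proof. □
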